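# A Short Proof of the Confidence Bound for Policy Evaluation in Factored Markov Decision Processes with Node Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiscko, Kar, and Sinopoli gave an exponential confidence bound for the value of a policy in a factored Markov decision process (MDP) that has lost an agent, using only data gathered before the loss. We derive their bound from a single exponential moment. Dependence along the observed trajectory is handled by an affine test function and the inequality $1+z\le e^z$, and no concentration theorem for Markov chains is invoked. The argument improves the constants and removes the explicit dependence on the number of states of the dropped agent. Two conditions are implicit in the original analysis, one on the range of the estimator and one on the trajectory lengths. We state both and show that the original bound is false if either is omitted.

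## I. Introduction

A controller of a multi-agent system may need to certify a policy for use after one agent has left, while it can still observe only the complete system. The method of [1] applies importance sampling (IS) to short trajectories and then averages out the departing agent, with weights learned from one long trajectory. The main result, [1, Theorem 1], is a confidence bound for this estimate. The method is extended to random dropout of several agents in [2].

The difficult part of the bound concerns the long trajectory. Its samples are dependent, its initial state is arbitrary, and the exponent may lose only one factor of the mixing time. The argument in [1] splits the error into four terms, uses an identity between the pre- and post-dropout values, and appeals to a concentration inequality of Paulin [3] for the total variation error of the empirical distribution. That inequality rests on Marton couplings of blocks of the chain. It is also centered at the expected error, which needs a further estimate that [1] does not supply.

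Other known arguments do not directly give the required bound. The martingale method of Glynn and Ormoneit [4] is short, but it loses the square of the mixing time. The bounds in [5], [6] lose only one factor, but they pass through spectral estimates and have a prefactor that depends on the initial distribution. The short proofs in [7], [8] work with $L^2$ gaps and have such a prefactor as well.

This paper gives a direct proof whose only outside concentration result is Hoeffding's lemma for one bounded random variable. It rests on two observations. First, the long trajectory affects the mean of the estimate only through the time average of one function $f$. Second, if $h$ solves the Poisson equation for $f$, then the test function $1+\lambda h$ controls the exponential moment of that average in one line.

The ingredients are classical. The Poisson equation is used for concentration in [4], and bounding exponential moments through a positive test function goes back to Donsker and Varadhan [9]. The function $1+\lambda h$ is the first-order approximation to the leading eigenvector of the tilted transition matrix, which is the object studied in perturbation proofs such as [10]. The simplification is that this approximation can be used as it stands, for every $\lambda\ge0$.

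Section II fixes the model and Section III defines the estimator. Section IV contains the whole proof. Section V gives examples that explain the hypotheses.

## II. Problem Setup

### A. Preliminaries

Let $\mathcal M$ be a finite factored MDP with state space $\mathcal S=S_1\times\dots\times S_N$ and discount factor $\gamma\in(0,1)$. Write a state as $s=(\bar s,s_N)$. A behavior policy $\pi$ induces a transition matrix $P$ on $\mathcal S$, which acts on functions by $Pu(s)=\sum_{s'}P(s,s')u(s')$.

**Assumption 1.** The chain $P$ is ergodic.

Let $\nu$ be its stationary distribution, and let $\mu$ be the marginal of $\nu$ on $S_N$.

### B. Dropout

When agent $N$ leaves, its substate is averaged out of the transition probabilities. This produces an MDP $\mathcal M^-$ with states $\bar s$. Its reward $\bar r$ may be marginalized or newly chosen. We take $0\le\bar r\le r_{\max}$; nonnegativity is tacit in [1] and explicit in [2]. A return over $k$ steps then lies in $[0,R_k]$, where

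$$R_k\triangleq r_{\max}\frac{1-\gamma^k}{1-\gamma}.$$

Fix a target policy $\phi$ and an initial state $\bar s$ for $\mathcal M^-$, and suppress $\bar s$ from the notation. Let $U^\phi$ be the infinite-horizon value and $U^\phi_H$ the value over $H$ steps. Summing the geometric tail gives

$$|U^\phi-U_H^\phi|\le \frac{\gamma^H}{1-\gamma}\,r_{\max}.\tag{1}$$

### C. Dataset

**Assumption 2.** The dataset $D$ is generated by $\mathcal M$ under $\pi$. It contains $n=|D|-1\ge1$ i.i.d. trajectories of length $H$ and, independently, one trajectory $X_1,\dots,X_m$ of length $m=H_\mu$ with an arbitrary initial distribution.

If short trajectories are collected separately for each starting state, the $i$-th trajectory means the collection of the $i$-th runs from those states.

## III. Method

### A. Importance Sampling and Marginalization

Following [1], extend $\phi$ to a policy $\phi'$ on $\mathcal M$ by letting agent $N$ keep its behavior policy. For each $x\in S_N$, an IS rule turns the $i$-th short trajectory into an estimate $Z_i(x)$ of $V_H^{\phi'}(\bar s,x)$, the $H$-step value of $\phi'$ in $\mathcal M$ with reward $\bar r$. The rule is arbitrary, and the coordinates of $Z_i$ may be dependent.

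Let $\hat\mu(x)$ be the fraction of $X_1,\dots,X_m$ in which agent $N$ has substate $x$. Exact and empirical marginalization of the sample average give

$$\hat U_H^\phi=\frac1n\sum_{i=1}^n\sum_{x}\mu(x)Z_i(x),\qquad 
\hat U_H^{\phi\dagger}=\frac1n\sum_{i=1}^n\sum_{x}\hat\mu(x)Z_i(x).\tag{2}$$

The controller computes $\hat U_H^{\phi\dagger}$. The formula in [1] also sums over the action probabilities of agent $N$, which add up to one.

### B. Range and Horizon

Let $L>0$ be the length of a fixed interval that contains all possible values of the $Z_i(x)$. Such an interval exists because there are finitely many trajectories of length $H$.

The analysis in [1] treats the case

$$L=R_H,\qquad H\le H_\mu.\tag{3}$$

Indeed, its IS error term is Hoeffding's inequality at deviation $\delta/2$ for variables of range $R_H$. Its marginalization term bounds an $H$-step value by $R_{H_\mu}$, and its intended regime is $H\ll H_\mu$. These conditions are not written in the statement of [1, Theorem 1], but Section V shows that neither can be removed. Our main inequality holds for all $L$, $H$, and $H_\mu$, and it implies the bound of [1] under (3).

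## IV. Analysis

Assumptions 1 and 2 are in force throughout.

### A. Marginalization

**Definition 1.** The *span* of a function $u$ is $\operatorname{sp}(u)\triangleq\max u-\min u$. The *mixing time* is

$$\tau=t_{\rm mix}\triangleq\min\{t\ge1:\ \max_s d_{TV}(P^t(s,\cdot),\nu)\le 1/4\}.$$

If the substate of agent $N$ is a Markov chain by itself, everything below applies to that chain and its own mixing time, as suggested in [1].

**Lemma 1.** Let $f:\mathcal S\to\mathbb R$ have $\nu$-mean zero and span at most $1$. For every initial distribution and every $\lambda\ge0$,

$$\mathbb E\exp\Big(\lambda\sum_{t=1}^m f(X_t)\Big)\le(1+2\tau\lambda)\,e^{2\tau m\lambda^2}.$$

*Proof.* Applying $P$ never increases a span. Applying $P^\tau$ at least halves it, since any two rows of $P^\tau$ are within $1/2$ in total variation. As $P^tf$ has $\nu$-mean zero,

$$|P^tf|\le\operatorname{sp}(P^tf)\le2^{-\lfloor t/\tau\rfloor}.$$

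Thus $\sum_{t\ge0}P^tf$ converges and has span at most $2\tau$. Subtracting its minimum gives a function $h$ with $0\le h\le2\tau$ and $Ph=h-f$.

Put $w=1+\lambda h\ge1$. Using $1+z\le e^z$ and then $f\le1$, we have pointwise

$$e^{\lambda f}Pw=w\,e^{\lambda f}\Big(1-\frac{\lambda f}{w}\Big)\le w\,e^{\lambda f-\lambda f/w}=w\,e^{\lambda^2fh/w}\le w\,e^{2\tau\lambda^2}.\tag{4}$$

Extend the chain by one step and let $a_k=\mathbb E\big[e^{\lambda\sum_{t=1}^k f(X_t)}\,w(X_{k+1})\big]$. The Markov property and (4) give $a_k\le e^{2\tau\lambda^2}a_{k-1}$. Finally, $a_0\le1+2\tau\lambda$, and the expectation to be bounded is at most $a_m$ because $w\ge1$. ∎

The exponent in (4) contains $fh$, whereas the usual martingale argument produces $\operatorname{sp}(h)^2$. This is why only one factor of $\tau$ appears, with no need to divide the trajectory into blocks.

### B. Policy Evaluation

We use Hoeffding's lemma [11]: if $Y$ takes values in an interval of length $1$, then $\mathbb Ee^{\theta Y}\le e^{\theta\mathbb EY+\theta^2/8}$ for all real $\theta$. It holds because the second derivative of $\log\mathbb Ee^{\theta Y}$ is the variance of a distribution on that interval, hence at most $1/4$.

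**Theorem 1.** Suppose that $|\mathbb E\hat U_H^\phi-U_H^\phi|\le B_{IS}(H)$, and set

$$\epsilon'=\frac{\gamma^H}{1-\gamma}r_{\max}+B_{IS}(H),\qquad v=\frac1{|D|-1}+\frac{16\,t_{\rm mix}}{H_\mu}.$$

For every $\delta\ge0$,

$$p\triangleq\Pr\big(|U^\phi-\hat U_H^{\phi\dagger}|\ge\delta+\epsilon'\big)\le3\exp\Big(-\frac{2\delta^2}{L^2v}\Big).\tag{5}$$

In particular, under (3),

$$p\le2\exp\left(-\frac{(1-\gamma)^2H_\mu\delta^2}{9t_{\rm mix}(1-\gamma^{H_\mu})^2r_{\max}^2|S_N|^2}\right)+2\exp\left(-\frac{(1-\gamma)^2(|D|-1)\delta^2}{2(1-\gamma^H)^2r_{\max}^2}\right).\tag{6}$$

Inequality (6) is the bound of [1, Theorem 1] with its original constants. Inequality (5) shows that the two sources of sampling error combine as variances do, and that the factor $|S_N|^2$ is unnecessary.

*Proof.* To prove (5), rescale so that $L=1$, and let $\Delta=\hat U_H^{\phi\dagger}-\mathbb E\hat U_H^\phi$. By (1) and the bias hypothesis, $p\le\Pr(|\Delta|\ge\delta)$. Since $|\Delta|\le1$, we may assume $\delta\le1$.

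The function $f(s)=\mathbb EZ_1(s_N)-\mathbb E\hat U_H^\phi$ has $\nu$-mean zero and span at most $1$. Condition on the long trajectory. By (2), $\Delta$ is then an average of $n$ independent variables, each in an interval of length $1$, and its mean is $\frac1m\sum_{t=1}^mf(X_t)$. For $\theta\ge0$, Hoeffding's lemma followed by Lemma 1, applied to $\pm f$ with $\lambda=\theta/m$, gives

$$\mathbb Ee^{\pm\theta\Delta}\le e^{\theta^2/(8n)}\,\mathbb E\exp\Big(\pm\frac\theta m\sum_{t=1}^mf(X_t)\Big)\le\Big(1+\frac{2\tau\theta}{m}\Big)e^{\theta^2v/8}.$$

Take $\theta=4\delta/v$. Since $v\ge16\tau/m$, we have $2\tau\theta/m\le\delta/2\le1/2$. Markov's inequality for the two signs yields $p\le3e^{-\theta\delta+\theta^2v/8}=3e^{-2\delta^2/v}$, which is (5).

To obtain (6), return to the original units, where $L=R_H$. From $p\le\sqrt p$ and $v\le\max\{32\tau/m,\,2/n\}$,

$$p\le2\max\left\{\exp\Big(-\frac{m\delta^2}{32\tau R_H^2}\Big),\ \exp\Big(-\frac{n\delta^2}{2R_H^2}\Big)\right\}.$$

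If $|S_N|\ge2$, then $H\le m$ gives $32R_H^2\le9|S_N|^2R_m^2$, and (6) follows. If $|S_N|=1$, then $f=0$, so the same computation holds with $v=1/n$ and the second term of (6) suffices. ∎

For example, ordinary IS with one-step importance ratios at most $\rho$ admits $L=\rho^HR_H$. Inequality (5) therefore covers it even when (3) fails.

## V. Examples

The proof does not depend on this section. Examples 1 and 2 show that (6) is false if either condition in (3) is dropped. Example 3 concerns the meaning of the bias hypothesis. Each system has two agents and $r_{\max}=1$, and is ergodic before and after dropout. The remaining agent has substate $y$, and the departing agent has substate $x\in\{0,1\}$.

**Example 1 (range).** Let $x$ and $y$ be fresh independent uniform bits at every step, so that $t_{\rm mix}=1$. Agent 1 takes an action $\alpha\in\{0,1\}$ and earns reward $\alpha$. The target policy always plays $1$, while the behavior policy plays $1$ with probability $1/(4n)$. For $H=1$, ordinary IS returns $4n\alpha$, and $B_{IS}=0$.

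With probability at least $1/2$, all $2n$ runs from the two starting values of $x$ return zero. The error is then $1/(1-\gamma)=1+\epsilon'$. Hence $p\ge1/2$ at $\delta=1$, while the right side of (6) tends to zero as $n,H_\mu\to\infty$.

**Example 2 (horizon).** Give each agent a single action, so that $Z_i(x)$ is a plain return and $L=R_H$. Let $\gamma\ge1/2$ and $K=1/(1-\gamma)$. The bit $x$ is redrawn uniformly at every step. The substate $y\in\{*,0,1\}$ moves from $*$ to the current value of $x$. From $0$ or $1$, it stays with probability $\gamma$ and otherwise resets to $*$. The reward is $\mathbf 1[y=1]$, and the initial state is $\bar s=*$.

When the initial bit is uniform, the process $y$ has the same law before and after dropout, so $B_{IS}=0$. Two copies of the chain that share their new bits and reset decisions meet within two steps with probability at least $\gamma(1-\gamma)$, from any pair of states. Thus $t_{\rm mix}=O(K)$. The same coupling shows that the infinite-horizon values satisfy

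$$V(*,1)-V(*,0)=\sum_{t\ge2}\gamma^{t-1}\gamma^{t-2}=\frac{\gamma}{1-\gamma^2}\ge\frac K3,$$

and $U^\phi$ is their midpoint.

Now take $H_\mu=1$, so that $\hat\mu$ is a point mass, and let $\delta=K/7$. As $H,n\to\infty$, the estimate approaches one of these two values and $\epsilon'\to0$, so $p\to1$. The right side of (6) tends to $2\exp(-\delta^2/(36t_{\rm mix}))$, which is below $1$ for large $K$.

**Example 3 (bias).** In Theorem 1, as in the statement of [1, Theorem 1], bias is measured against the post-dropout value $U_H^\phi$. The argument in [1] also uses the identity $U_H^\phi=\sum_x\mu(x)V_H^{\phi'}(\bar s,x)$. Our proof does not use this identity, which can fail.

Give each agent a single action. Let $x$ flip with probability $1/4$ at each step, and let $y_{t+1}=y_t\oplus x_t$, with reward $y_t$ and $y_1=0$. Then $\mu$ is uniform. After dropout, $y_2$ and $y_3$ are uniform, so $U_3^\phi=\gamma/2+\gamma^2/2$. Before dropout, $y_2=x_1$ and $y_3=x_1\oplus x_2$, so the marginalized value is $\gamma/2+\gamma^2/4$. An estimator that is unbiased for $V_H^{\phi'}$ may therefore still require $B_{IS}(H)>0$.

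## VI. Conclusion

The confidence bound of [1] follows from Hoeffding's lemma and the pointwise inequality (4). The proof needs no coupling construction, blocking, spectral estimate, or concentration of the empirical distribution. It recovers the original constants under the conditions (3) that the original analysis uses. It also gives the sharper bound (5), which holds for every estimator range and every pair of trajectory lengths.
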